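\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dep}{\mathrm{depth}}

\title{Is Every Learnable Class Learnable with Label Privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

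\begin{document}
\maketitle

\begin{abstract}
Label differential privacy (label-DP) with a small parameter $\eps$ limits the advantage of every label inference attack. This protection is useful only if accurate learning remains possible. Existing general label-DP learners either pay for the number of possible labels, or lose a polynomial factor in sample size and fail to reach the optimal error on noisy data. We show that both losses can be avoided. Over any countable label space, every class that can be learned without privacy can be learned agnostically with $(\eps,\delta)$-label-DP. For a class of DS dimension $d$ and Natarajan dimension $d_N$, excess error $\alpha$ is reached with
\[
\widetilde O\left(\frac{d\log(1/\delta)}{\alpha\eps}+\frac{d_N}{\alpha^2}\right)
\]
examples, however many labels there are. For polynomially small $\delta$ this is optimal up to logarithmic factors for every class with $d\ge2$. With $\delta=0$ the equivalence fails. We also show that label-DP is a nearly optimal defense: no equally accurate learner, private or not, protects its most exposed training label better by more than a polylogarithmic factor.
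\end{abstract}

\section{INTRODUCTION}

In many learning tasks the features are known to everyone and the labels are secret. Label differential privacy (label-DP) was designed for such tasks \citep{ch11,ghazi21}. \citet{wu23} explained what it guarantees. An accurate model may predict training labels very well, but under $\eps$-label-DP an attacker gains only $O(\eps)$ over the Bayes classifier. Protection therefore calls for a small $\eps$. In their click prediction experiment, however, no label-DP method beat a constant predictor at $\eps\le2$, and they left the trade-off between privacy and utility for further study. Which problems can be learned at small $\eps$, and from how much data? Could some other defense stop label inference more cheaply?

For binary labels the first question has a clean answer: every class of finite VC dimension can be learned with label-DP \citep{bns16}. The learner lists all labelings of the public features and privately selects one. But labels are often drawn from a huge or open-ended set, such as the products a user might buy or the replies a user might write. The list of labelings then grows with the label space. If that space is infinite, so is the list, even for the class of constant functions. The learner must discover the relevant labels in the private data, and merely outputting a label may reveal that someone has it.

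In this paper we determine the statistical cost of label privacy for multiclass classification, up to logarithmic factors. Without privacy, a class is learnable exactly when its DS dimension $d$ is finite \citep{ds14,brukhim22}. Its agnostic sample complexity is then $\widetilde\Theta(d/\alpha+d_N/\alpha^2)$ \citep{cohen25,pabbaraju26}. We prove that the same classes are learnable with label-DP, and that the sample complexity becomes
\[
\widetilde\Theta\left(\frac{d}{\alpha\eps}+\frac{d_N}{\alpha^2}\right)
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:char}). We also answer the second question. Among all learners that reach error $\alpha$ from $n$ examples, the smallest possible advantage against an individual label is $\widetilde\Theta(d/(\alpha n))$, and a label-DP learner attains it (Corollary~\ref{cor:defense}).

Our main tool is a new way to train an ensemble of teachers. In standard private aggregation, changing one example may change all $s$ votes of one teacher, which costs a factor $\sqrt s$. We construct teachers whose entire vote vector moves by at most $\sqrt2$ in Euclidean norm, for any $s$ and any label space. On noisy data, different teachers may also favor different hypotheses. We coordinate them by privately selecting a hash of the answers before they vote.

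\section{PRELIMINARIES}

\paragraph{Notations.} The feature space $\calX$ and label space $\calY$ are countable, which avoids questions of measurability. A \emph{menu} is a set $L\subseteq\calX\times\calY$. We write $L^c$ for its complement and $L(x)=\{y:(x,y)\in L\}$. Its \emph{width} is $\sup_x|L(x)|$. We identify predictors with their graphs and allow them to abstain, so a predictor $f$ is a menu of width at most one. Its error under a distribution $\calD$ is $\err(f)=\calD(f^c)$.

Fix a class $\calH\subseteq\calY^\calX$ with at least two members, and let $\opt=\inf_{h\in\calH}\err(h)$. We call $\calD$ \emph{realizable} if some $h\in\calH$ has error zero. A set of examples is \emph{$J$-realizable} if it is contained in a union of $J$ members of $\calH$, and \emph{realizable} if $J=1$. Logarithms are natural, and $C$ denotes absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in their arguments.

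\begin{definition}[DS and Natarajan dimensions]
A finite nonempty set $\Pi\subseteq\calY^m$ is a \emph{pseudo-cube} if for every $\pi\in\Pi$ and $j\in[m]$, some $\pi'\in\Pi$ differs from $\pi$ exactly in coordinate $j$. The \emph{DS dimension} $d$ of $\calH$ is the supremum of those $m$ for which the restriction of $\calH$ to some $m$ points contains a pseudo-cube. The \emph{Natarajan dimension} $d_N$ is defined likewise, with $\Pi$ required to be a product of two-element sets. Thus $1\le d_N\le d$.
\end{definition}

\begin{definition}[Label-DP]
Random outputs $o,o'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\bbP(o\in E)\le e^\eps\bbP(o'\in E)+\delta$ for every event $E$, and likewise with $o,o'$ exchanged. A learner is \emph{$(\eps,\delta)$-label-DP} if its outputs are $(\eps,\delta)$-indistinguishable on any two datasets that differ only in one label.
\end{definition}

\paragraph{Standard tools.} We use three facts about privacy \citep{mt07,dr14}.
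\begin{itemize}[leftmargin=*,nosep]
\item Given $N$ options and a score of sensitivity $\Delta$, the \emph{exponential mechanism} is $(\eps,0)$-private. With probability at least $1-\beta$, its choice scores within $(2\Delta/\eps)\log(N/\beta)$ of the maximum.
\item For $\eps<1$, adding independent $\mathcal N(0,\sigma^2)$ noise to the coordinates of a vector of Euclidean sensitivity $\Delta$ is $(\eps,\delta)$-private if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\eps$.
\item Both privacy parameters add under adaptive composition.
\end{itemize}
From non-private learning we need only sample compression.

\begin{fact}\label{fact:compress}
Let $d<\infty$ and $n\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item There are an integer $1\le k\le Cd\log n$ and a map $\rho$ from sequences of $k$ examples to predictors with the following property. Every nonempty realizable set $A$ of at most $n$ examples satisfies $A\subseteq\rho(T)$ for some $T\in A^k$.
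\item For every menu $L$ of width at most $2n$, there is a map $\rho_L$ with the same property for realizable sets $A\subseteq L$, using sequences of length $k'\le Cd_N\log^2n$.
\end{enumerate}
\end{fact}

Both parts follow from the boosting argument of \citet{dmy16}. Suppose a learner has expected error at most $1/4$ from $m$ examples under every distribution on $A$. By the minimax theorem, some distribution over $A^m$ makes it correct on each element of $A$ with probability at least $3/4$. Hence the majority vote of some $O(\log n)$ runs is correct on all of $A$. One can take $m=O(d)$ in general \citep{pabbaraju26}, and $m=O(d_N\log(2n))$ inside a menu of width $2n$ \citep{brukhim22}.

\paragraph{Earlier private learners.} Three general approaches are known.

1. \emph{Selection from a public cover} \citep{bns16,abm19,hklm22} runs the exponential mechanism over predictors built from public features. It is nearly optimal for binary labels. In general its privacy cost carries a factor $\log|\calY|$, and it gives no bound when $\calY$ is infinite.

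2. \emph{Private aggregation of teachers} \citep{papernot17,btt18} labels public points by a noisy vote and needs no cover. Its known guarantees, stated for binary labels, scale as $d^{3/2}$, and on noisy data it need not converge to $\opt$ \citep{liu21}. The agnostic version of \citet{nb20} first relabels the data using a finite cover.

3. \emph{Fully private learners} also protect the features. For binary classes they exist exactly when the Littlestone dimension is finite \citep{ablmm22}, and nearly linear bounds in that dimension are now known \citep{my26}. This excludes simple learnable classes such as thresholds.

\section{WHAT MUST LABEL PRIVACY COST?}

We begin with lower bounds. The first applies to every learner that resists label inference, whether or not it satisfies label-DP.

\paragraph{Threat model.} We use the with-prior model of \citet{wu23}. The features $x_1,\dots,x_n$ are fixed, and the labels are drawn independently from a conditional distribution $\bbP(y\mid x)$. The attacker sees the features, this distribution and the output of the learner $\calM$, and guesses $\hat y_i$. For a utility $u:\calY^2\to[0,1]$, the advantage against individual $i$ is
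\[
\mathrm{Adv}_i=\bbE\,u(\hat y_i,y_i)-\sup_{y\in\calY}\bbE\,u(y,y_i).
\]
The \emph{exposure} $\theta(\calM)$ is the supremum of $\mathrm{Adv}_i$ over features, conditional distributions, utilities, attacks and $i$. Wu et al.\ state their bound for the average over $i$, but their proof bounds each term. Thus every $(\eps,\delta)$-label-DP learner satisfies
\begin{equation}\label{eq:wu}
\theta(\calM)\le1-\frac{2(1-\delta)}{1+e^\eps}\le\frac\eps2+\delta .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\calH$ have DS dimension at least $d\ge2$. Suppose $\calM$ uses $n$ examples and has expected error at most $\alpha<1/4$ on every realizable distribution. Let $0<\eps\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The exposure satisfies $\theta(\calM)\ge\dfrac{d-1}{64\,\alpha n\log(16n)}$.
\item If $\calM$ is $(\eps,\delta)$-label-DP, then $n\ge\dfrac{d-1}{64\,\alpha(\eps+\delta)}$.
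\item If $\calH$ consists of all functions $[d]\to\mathbb N$ and $\calM$ is $(\eps,\delta)$-label-DP with $0<\delta<\eps/4$, then $n\ge\dfrac{(d-1)\log(\eps/(4\delta))}{8\alpha\eps}$. In particular, no such learner is $(\eps,0)$-label-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ be a pseudo-cube of $\calH$ on points that we name $1,\dots,d$. Give mass $p/(d-1)$ to each point $j<d$ and mass $1-p$ to point $d$. Let $N_j$ count the copies of $j$ in the sample.

Suppose the following holds for some $\kappa>0$ and all features in $[d]^n$:
\begin{quote}
$(*)$ If $\pi,\pi'\in\Pi$ differ only at $j$, then the outputs of $\calM$ on the two corresponding labelings have total variation distance at most $1/8+\kappa N_j$.
\end{quote}
Take $p=\min\{1,(d-1)/(8\kappa n)\}$ and a uniformly random target $\pi\in\Pi$. Fix $j<d$, and condition on the features and on the other coordinates of $\pi$. Then $\pi_j$ is uniform over at least two values. Comparing each with one fixed value, $(*)$ shows that the output is correct at $j$ with probability at most $1/2+1/8+\kappa N_j$. Since $\kappa\,\bbE N_j\le1/8$, we get $\alpha\ge p/4$. As $\alpha<1/4$, this forces
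\begin{equation}\label{eq:kappa}
\alpha\ge\frac{d-1}{32\kappa n}.
\end{equation}

For (b), one label change moves the output by at most $e^\eps-1+\delta\le2(\eps+\delta)$ in total variation. So $(*)$ holds with $\kappa=2(\eps+\delta)$.

For (a), take any $\theta>\theta(\calM)$, and fix the features, $\pi,\pi'$ and an output event $E$. Label each copy of $j$ independently by $\pi'_j$ with probability $\tau$ and by $\pi_j$ otherwise. Label the other points by $\pi$. If $g(\tau)$ is the probability of $E$, then
\[
g'(\tau)=\sum_{i:x_i=j}\Delta_i,\qquad \Delta_i=\bbP(E\mid y_i=\pi'_j)-\bbP(E\mid y_i=\pi_j).
\]
Set $u(\pi'_j,\pi'_j)=1-\tau$, $u(\pi_j,\pi_j)=\tau$, and $u=0$ elsewhere. The best fixed guess earns $\tau(1-\tau)$. Guessing $\pi'_j$ on $E$ and $\pi_j$ otherwise earns $\tau(1-\tau)(1+\Delta_i)$. Hence $\Delta_i\le\min\{1,\theta/(\tau(1-\tau))\}$. Use the first bound within $1/(16n)$ of the endpoints and the second elsewhere. Integration gives $g(1)-g(0)\le1/8+2\theta N_j\log(16n)$. So $(*)$ holds with $\kappa=2\theta\log(16n)$, and \eqref{eq:kappa} proves (a).

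For (c), draw the target uniformly from $[m]^d$, where $m\ge\eps/\delta$. Put $N_0=\log(\eps/(4\delta))/\eps$ and $p=\min\{1,(d-1)N_0/(2n)\}$. Fix $j<d$, the features and the other target values. Let $\bbP_y$ be the law of the output $f$ when $j$ has label $y$. Applying label-DP $N_j$ times gives
\[
\bbP_y(f(j)=y)\le e^{\eps N_j}\bigl(\bbP_1(f(j)=y)+\delta/\eps\bigr).
\]
The average over $y\in[m]$ is at most $2e^{\eps N_j}\delta/\eps$, which is at most $1/2$ when $N_j\le N_0$. By Markov's inequality, $N_j\le N_0$ has probability at least $1/2$. Thus $\alpha\ge p/4$, which gives the bound. Letting $\delta\to0$ gives the last claim.
\end{proof}

Part (c) rules out every purely private method, including selection from any public cover.

\section{EVERY LEARNABLE CLASS IS LEARNABLE WITH LABEL-DP}

Our main result matches these lower bounds up to logarithmic factors.

\begin{theorem}\label{thm:main}
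Let $\calH$ have finite DS dimension $d$ and Natarajan dimension $d_N$. For all $n\ge2$, $\eps\in(0,1]$ and $\delta\in(0,1)$, there is an $(\eps,\delta)$-label-DP learner whose output $f$, given $n$ independent examples from any distribution $\calD$, satisfies
\[
\bbE\,(\err(f)-\opt)_+\le C\sqrt{\frac{\opt\cdot d_N\log^3n}{n}}+C\,\frac{d\,\log^7n\,\log(n/\delta)}{\eps n}.
\]
\end{theorem}

Following the non-private learner of \citet{cohen25}, we first find a menu that contains almost every example on which any given hypothesis is correct. We then learn inside the menu. The difficulty is to find the menu privately. Section~\ref{sec:teachers} constructs the teachers, Section~\ref{sec:round} uses them to enlarge a menu, and Section~\ref{sec:finish} shows that logarithmically many enlargements suffice.

We assume throughout that $n$ exceeds a suitable absolute constant, since otherwise the bound is trivial. Set
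\[
R=\lceil\log_2n\rceil,\quad \eta=\frac1{100R},\quad \eps_0=\frac{\eps}{3R},\quad \delta_0=\frac{\delta}{n^3},\quad \lambda=\log\frac{8n}{\delta_0},\quad B=\Bigl\lceil\frac{12\lambda}{\eps_0}\Bigr\rceil .
\]
Here $R$ is the number of rounds and $B$ is the number of teachers in each round.

\subsection{Stable Teachers}\label{sec:teachers}

A teacher votes on the labels of $s$ \emph{slots}. For $\by\in\calY^s$, let $e_\by\in\ell_2([s]\times\calY)$ be the indicator of $\{(j,\by_j):j\in[s]\}$, so that $\|e_\by\|^2=s$. A \emph{vote} is a nonnegative vector $F$ with $\sum_yF(j,y)\le1$ for every slot $j$. A teacher's data will define a cost for each labeling. The next lemma turns this cost into a vote.

\begin{lemma}\label{lem:vote}
One can assign a vote $F_c$ to every bounded function $c:\calY^s\to[0,\infty)$ so that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $\|c-c'\|_\infty\le1$, then $\|F_c-F_{c'}\|\le\sqrt2$.
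\item Let $t>0$ and $\by^\circ\in\calY^s$. If every $\by$ with $c(\by)<t$ differs from $\by^\circ$ in at most $\gamma s$ slots, then
\[
\langle F_c,e_{\by^\circ}\rangle\ge s\Bigl(1-\gamma-\frac{c(\by^\circ)+s}{t}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a finitely supported distribution $\nu$ on $\calY^s$, define
\[
m_\nu=\bbE_{\by\sim\nu}\,e_\by,\qquad \Phi_c(\nu)=\bbE_{\by\sim\nu}\,c(\by)+\|m_\nu\|^2,\qquad \Phi_c^*=\inf_\nu\Phi_c(\nu).
\]
Since $\Phi_c((\nu+\nu')/2)\ge\Phi_c^*$, the parallelogram law gives
\begin{equation}\label{eq:convex}
\|m_\nu-m_{\nu'}\|^2\le2\bigl(\Phi_c(\nu)-\Phi_c^*\bigr)+2\bigl(\Phi_c(\nu')-\Phi_c^*\bigr).
\end{equation}
So $m_\nu$ converges along every minimizing sequence, always to the same limit. Call it $F_c$. By Fatou's lemma it is a vote.

For (a), assume by symmetry that $\Phi_{c'}^*\le\Phi_c^*$. Let $\nu$ and $\nu'$ run through minimizing sequences for $c$ and $c'$, respectively. Then $\limsup\Phi_c(\nu')\le\Phi_{c'}^*+1\le\Phi_c^*+1$, and \eqref{eq:convex} gives $\|F_c-F_{c'}\|^2\le2$.

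For (b), $\langle m_\nu,e_{\by^\circ}\rangle$ is the expected number of slots where $\by\sim\nu$ agrees with $\by^\circ$. It is at least $s(1-\gamma-\nu(c\ge t))$, and Markov's inequality gives $\nu(c\ge t)\le\Phi_c(\nu)/t$. Now pass to the limit and use $\Phi_c^*\le c(\by^\circ)+s$, which follows by taking the point mass at $\by^\circ$.
\end{proof}

We aggregate votes by a thresholded noisy histogram, as in \citet{korolova09}. Given $B$ votes with average $\bar F$, the procedure \textsc{Release} considers the coordinates where $\bar F\ge1/8$. It adds independent $\mathcal N(0,\sigma^2)$ noise to each, with $\sigma^2=1/(32\lambda)$, and outputs the coordinates whose noisy value exceeds $1/2$.

\begin{lemma}\label{lem:release}
Let $s\le n$. \textsc{Release} outputs at most $8s$ coordinates. With probability at least $1-\delta_0$, they include all coordinates where $\bar F\ge3/4$. If one vote moves by at most $\sqrt2$, the two outputs are $(\eps_0,5\delta_0)$-indistinguishable.
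\end{lemma}

\begin{proof}
The entries of $\bar F$ sum to at most $s$, which gives the first claim. Each tail of the noise beyond $1/4$ has probability at most $e^{-\lambda}\le\delta_0/(8s)$, which gives the second.

For the third, let $W$ be the finite set of coordinates where at least one of the two averages is $1/8$ or more. Consider the variant that adds noise to all of $W$ before thresholding. The averages are within $\sqrt2/B$ of each other, and $\sigma>2\sqrt\lambda/(B\eps_0)$. So the two outputs of the variant are $(\eps_0,\delta_0)$-indistinguishable. On either input, the variant differs from \textsc{Release} only if one of at most $8s$ coordinates below $1/8$ is pushed above $1/2$. This has probability at most $\delta_0$. The total additive term is at most $(2+e^{\eps_0})\delta_0\le5\delta_0$.
\end{proof}

\subsection{Enlarging a Menu}\label{sec:round}

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be an arbitrary dataset. For $E\subseteq\calX\times\calY$, let $\cov_J(E)$ be the largest size of an index set $I\subseteq[n]$ such that $\{z_i:i\in I\}$ is a $J$-realizable subset of $E$. Replacing one example changes $\cov_J(E)$ by at most one.

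A round receives a menu $L$ and an integer $1\le J\le n$. Its goal is a menu $G$ of width at most $J$ for which $\cov_J(G\setminus L)$ is close to $\cov_J(L^c)$.

Take $k$ and $\rho$ from Fact~\ref{fact:compress}(a). For a finite set $A$ of examples, let $\calG(A)$ consist of all unions of at most $J$ predictors $\rho(T)$ with $T\in A^k$, including the empty union. We apply $\calG$ to a sequence through its set of entries. The family $\calG(A)$ grows with $A$ and has at most $(|A|+1)^{Jk}$ members. Every $J$-realizable set $A$ of at most $n$ examples is contained in a member of $\calG(A)$.

\paragraph{Parameters.} Set
\[
a=\frac{10^5Bk\log n}{\eta^4},\qquad V=2Ja,\qquad s=\Bigl\lceil\frac{100Jk\log n}{\eta}\Bigr\rceil,\qquad t=\frac{\eta^2V}{8B}.
\]
Since $s\le101Jk\log n/\eta$ and $B\ge48\log n/\eps_0$, we have
\begin{equation}\label{eq:params}
t\ge\frac s\eta,\qquad \eta V\ge\frac{9\cdot10^4\,s\log n}{\eta^2\eps_0}.
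\end{equation}
If $\eta V\ge n$, the round returns $G=\emptyset$. Otherwise $s,B<n$, and it proceeds as follows.

\paragraph{Random choices.} The round draws three objects, independently of the data, of each other and of all other rounds.
\begin{itemize}[leftmargin=*,nosep]
\item A \emph{pool} of $\lfloor n/(2R)\rfloor$ independent uniform indices from $[n]$.
\item A partition of $S$ into \emph{blocks} $S_1,\dots,S_B$, with each index assigned independently and uniformly.
\item Independent uniformly random functions $\phi_1,\dots,\phi_s:\calY\to[n^5]$. The \emph{hash} of $\by\in\calY^s$ is $\phi(\by)=(\phi_j(\by_j))_{j\in[s]}$.
\end{itemize}

\paragraph{Sketches and their scores.} A \emph{sketch} is a pair $A=(P,\by)$, where $P$ is a sequence of $s$ pool indices and $\by\in\calY^s$ is arbitrary. Its \emph{entries} are the examples $(x_{P_j},\by_j)$. For $K\subseteq[s]$, let $A_K$ be the set of entries in the slots $K$. A menu \emph{supports} $A$ if it contains the entries of at least $(1-\eta)s$ slots.

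Let $\dep_b(A)$ be the least number of examples that must be deleted from $S_b$ so that, for the remaining part $S_b'$, no member of $\calG(S_b')$ supports $A$. This is finite because $\calG(\emptyset)=\{\emptyset\}$. Define
\begin{align*}
c_b(A)&=\max\{0,\;t-\dep_b(A)\},\\
\val(A)&=\min_{|K|\ge(1-20\eta)s}\ \max_{G\in\calG(A_K)}\cov_J(G\setminus L),\\
Q(A)&=\val(A)-\frac{100V}{Bt}\sum_{b=1}^Bc_b(A).
\end{align*}
A small cost $c_b$ means that teacher $b$ can approximately reproduce the sketch even after losing some of its data. A large value means that the sketch yields a useful menu even after losing some of its entries.

\paragraph{The round.}
\begin{enumerate}[leftmargin=*]
\item \emph{Select positions and a hash.} Use the exponential mechanism with parameter $\eps_0$ to choose a pair $(P,w)$ with $w\in\phi(\calY^s)$. The score of a pair is $\max\{Q(P,\by):\phi(\by)=w\}$. The maximum exists because $Q$ takes finitely many values.
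\item \emph{Recover labels.} Teacher $b$ sets $\tilde c_b(\by)=c_b(P,\by)$ if $\phi(\by)=w$, and $\tilde c_b(\by)=t$ otherwise. It casts the vote $F_{\tilde c_b}$ of Lemma~\ref{lem:vote}. Run \textsc{Release}, and let $\hat A$ consist of the examples $(x_{P_j},y)$ for the released coordinates $(j,y)$.
\item \emph{Select a menu.} Use the exponential mechanism with parameter $\eps_0$ and score $\cov_J(G\setminus L)$ to choose $G\in\calG(\hat A)$. Return $G$.
\end{enumerate}

\begin{lemma}[Privacy]\label{lem:privacy}
Fix $L$, the pool, the partition of indices and the hash functions. Suppose two datasets differ in one example and have the same features at all pool indices. Then the outputs of the round are $(3\eps_0,5\delta_0)$-indistinguishable.
\end{lemma}

\begin{proof}
Every sketch has the same entries under both datasets, so its value changes by at most one. Only one block changes. Its depth changes by at most one, because a deletion set for either version of the block works for the other once the differing index is added to it. Hence $Q$ has sensitivity at most $1+100V/(Bt)\le801/\eta^2$, and so does the score in step 1. We calibrate that step to this bound.

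Given $(P,w)$, only one function $\tilde c_b$ changes, by at most one everywhere. Lemmas~\ref{lem:vote}(a) and~\ref{lem:release} therefore apply to step 2. Given $\hat A$, the score in step 3 has sensitivity one. Composition finishes the proof.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Suppose $v=\cov_J(L^c)\le V$. With probability at least $1-7n^{-3}$, the output satisfies $\cov_J(G\setminus L)\ge v-42\eta V$.
\end{lemma}

\begin{proof}
The claim is trivial if $v\le\eta V$, which includes the case $\eta V\ge n$. Assume $v>\eta V$, and fix an index set $I$ of size $v$ that attains $\cov_J(L^c)$. For $G\in\calG(S)$, let $p(G)$ be the fraction of $i\in I$ with $z_i\notin G$. The objects $I$, $\calG(S)$ and $p$ do not depend on the random choices of this round.

\emph{Four likely events.} Extend the pool to an infinite sequence of independent uniform indices, and let $P^*$ be its first $s$ terms in $I$. These terms are independent and uniform on $I$. Let $A^*$ be $P^*$ together with its true labels. Call slot $j$ \emph{bad} for a pair $G,G'\in\calG(S)$ if $\phi_j$ is not injective on $G(x_i)\cup G'(x_i)$ for some $i\in[n]$. Consider the following events.
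\begin{enumerate}[label=(E\arabic*),leftmargin=*,nosep]
\item The terms of $P^*$ occur in the pool, so that $A^*$ is a sketch.
\item Every $G\in\calG(S)$ with $p(G)\le\eta/4$ supports $A^*$. Every $G\in\calG(S)$ with $p(G)>40\eta$ misses the entries of $A^*$ in more than $20\eta s$ slots.
\item Every $G\in\calG(S)$ with $p(G)>\eta/4$ misses, in every block, at least $t$ examples with index in $I$.
\item Every pair $G,G'\in\calG(S)$ has at most $\eta s$ bad slots.
\end{enumerate}
Each individual requirement concerns a binomial variable. In (E1), the number of pool terms in $I$ has mean at least $v/(4R)\ge25\eta^2V\ge2s$. In (E2) the mean is $p(G)s$. In (E3) it is at least $\eta v/(4B)\ge2t$. In (E4), slots are bad independently, each with probability at most $n\cdot2J^2/n^5\le\eta/4$.

By the multiplicative Chernoff bounds, each requirement fails with probability at most $e^{-\eta s/4}\le n^{-25Jk}$. Each event consists of at most $n|\calG(S)|^2\le n^{1+4Jk}$ requirements, so it fails with probability at most $n^{-3}$. Assume that all four hold.

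\emph{The sketch $A^*$ has a high score.} Delete fewer than $t$ examples from a block. The remaining examples with index in $I$ are $J$-realizable, so they lie in some $G\in\calG(S_b')\subseteq\calG(S)$. This $G$ misses fewer than $t$ of the block's examples with index in $I$. By (E3), $p(G)\le\eta/4$, and by (E2), $G$ supports $A^*$. Hence $\dep_b(A^*)\ge t$ and $c_b(A^*)=0$ for every $b$.

Next let $|K|\ge(1-20\eta)s$. The set $A^*_K$ is $J$-realizable, so it lies in some $G\in\calG(A^*_K)\subseteq\calG(S)$. By (E2), $p(G)\le40\eta$, and therefore $\cov_J(G\setminus L)\ge(1-40\eta)v$. We conclude that $Q(A^*)\ge v-40\eta V$.

\emph{The selected pair has a high score.} Step 1 has at most $n^{6s}$ options. Except with probability $n^{-3}$, it loses at most $1602(6s+3)\log n/(\eta^2\eps_0)$ in score, which is at most $\eta V$ by \eqref{eq:params}. Let $A^\circ=(P,\by^\circ)$ attain the score of the selected pair $(P,w)$. Then $Q(A^\circ)\ge v-41\eta V$. Costs are nonnegative and $\val(A^\circ)\le v$, so
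\begin{equation}\label{eq:selected}
\val(A^\circ)\ge v-41\eta V,\qquad \frac1{Bt}\sum_bc_b(A^\circ)\le\eta .
\end{equation}

\emph{The teachers agree.} By \eqref{eq:selected}, some block has $c_b(A^\circ)<t$. Its depth is positive, so some $G^\circ\in\calG(S)$ supports $A^\circ$. Now take any teacher $b$ and any $\by$ with $\tilde c_b(\by)<t$. Then $\phi(\by)=w=\phi(\by^\circ)$, and some $G\in\calG(S)$ supports $(P,\by)$.

Discard the slots where $G$ misses the entry of $(P,\by)$, those where $G^\circ$ misses the entry of $A^\circ$, and those that are bad for $G,G^\circ$. By (E4), at most $3\eta s$ slots are discarded. In any other slot $j$, the labels $\by_j$ and $\by^\circ_j$ have the same hash and lie in a set on which $\phi_j$ is injective. So they are equal.

Lemma~\ref{lem:vote}(b) therefore applies to every teacher with $\gamma=3\eta$. Averaging over teachers and using \eqref{eq:params} and \eqref{eq:selected}, we get
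\[
\langle\bar F,e_{\by^\circ}\rangle\ge s(1-3\eta-\eta-s/t)\ge(1-5\eta)s .
\]
The entries of $\bar F$ are at most one. Hence $K=\{j:\bar F(j,\by_j^\circ)\ge3/4\}$ has at least $(1-20\eta)s$ elements. By Lemma~\ref{lem:release}, $A^\circ_K\subseteq\hat A$ except with probability $\delta_0\le n^{-3}$.

\emph{The output is useful.} By the definition of $\val$, some member of $\calG(A_K^\circ)\subseteq\calG(\hat A)$ has score at least $v-41\eta V$ in step 3. That step has at most $(8s+1)^{Jk}\le n^{2s}$ options. By \eqref{eq:params}, it loses at most $\eta V$ except with probability $n^{-3}$. Adding the seven failure probabilities proves the lemma.
\end{proof}

\subsection{From Menus to a Learner}\label{sec:finish}

Start with $L=\emptyset$. For $J=2^{R-1},2^{R-2},\dots,1$, run one round and replace $L$ by $L\cup G$. Call this algorithm \textsc{Menu}. Its output has width less than $2^R\le2n$. Handling $J$ hypotheses at once keeps the number of rounds logarithmic, even when many different hypotheses each explain a small part of the data.

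\begin{lemma}\label{lem:menu}
\textsc{Menu} is $(\eps,\delta)$-label-DP. On every dataset, its output satisfies $\cov_1(L^c)\le a$ with probability at least $1-1/n$. If $S\sim\calD^n$, then $\bbE\,\calD(h\setminus L)\le Ca/n$ for every $h\in\calH$.
\end{lemma}

\begin{proof}
Fix all pools. By Lemma~\ref{lem:privacy} and composition, the outputs are $(\eps,5R\delta_0)$-indistinguishable if any one label is changed. The same holds if an entire example outside the pools is replaced. Since $5R\delta_0\le\delta/n$, the algorithm is label-DP.

Put $a_r=(1/2+42\eta r)a$, so that $a_r\le a$ for $r\le R$. We claim that after $r$ rounds,
\[
\cov_{2^{R-r}}(L^c)\le2^{R-r}a_r,
\]
except with probability $7rn^{-3}$. For $r=0$ this holds because $2^R\ge n$ and $a_0\ge1$. Suppose it holds after $r<R$ rounds, and let $2J=2^{R-r}$. Then $v=\cov_J(L^c)\le2Ja_r\le V$, so Lemma~\ref{lem:progress} applies. Let $v'=\cov_J((L\cup G)^c)$. A union of two $J$-realizable sets is $2J$-realizable, and the sets $G\setminus L$ and $(L\cup G)^c$ are disjoint. If the round succeeds, it follows that
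\[
v'+(v-42\eta V)\le\cov_{2J}(L^c)\le2Ja_r .
\]
Since $v'\le v$, we get $v'\le Ja_r+21\eta V=Ja_{r+1}$. This proves the claim, and $r=R$ gives the second assertion.

For the third, we use the standard argument that privacy implies generalization \citep{dwork15}. Condition on the pools. At least $n/2$ indices $i$ lie outside all of them. Let $z'\sim\calD$ be a fresh example, and let $L^{(i)}$ be the output when $z'$ replaces $z_i$. For each such $i$,
\[
\bbP(z'\in h\setminus L)\le e^\eps\,\bbP(z'\in h\setminus L^{(i)})+\frac1n=e^\eps\,\bbP(z_i\in h\setminus L)+\frac1n .
\]
Average over these indices and then over the pools. The number of $i$ with $z_i\in h\setminus L$ is at most $\cov_1(L^c)$, whose expectation is at most $a+1$. Hence $\bbE\,\calD(h\setminus L)\le(2e(a+1)+1)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use three independent samples of size $n$, which affects only the constants. Run \textsc{Menu} on the first to obtain $L$. Let $U$ be the set of pairs $(x,y)$ with $x$ a feature of the second sample and $y\in L(x)$. Then $|U|\le2n^2$. With $\rho_L$ and $k'$ from Fact~\ref{fact:compress}(b), put
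\[
\calC=\{\rho_L(T):T\in U^{k'}\}\cup\{\emptyset\}.
\]
Choose $f\in\calC$ by the exponential mechanism with parameter $\eps$, scoring each predictor by its number of correct predictions on the third sample. Abstentions may be filled in with a fixed label, which cannot increase the error.

The labels of the first sample enter only through $L$. Those of the second are never read, and those of the third enter only through the last step. The learner is therefore $(\eps,\delta)$-label-DP.

Fix $h\in\calH$ and let $\gamma=Cd_N\log^3n/n$ for a large enough $C$. We may assume $k'\le n/2$, since otherwise the claimed bound exceeds one. The examples of the second sample that lie in $h\cap L$ form a realizable subset of $U$. So they lie in $g=\rho_L(T)\in\calC$ for some sequence $T$ of these examples. If there are none, take $g=\emptyset$.

Condition on $L$ and fix a sequence of $k'$ sample indices, with examples $T$. The probability that $(h\cap L)\setminus\rho_L(T)$ has mass above $\gamma$ but contains none of the other examples is at most $e^{-\gamma n/2}$. The same bound holds for the empty predictor. A union bound over the $n^{k'}+1$ choices shows that $\calD((h\cap L)\setminus g)\le\gamma$ except with probability $1/n$. In that case,
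\begin{equation}\label{eq:proxy}
\err(g)\le\err(h)+\calD(h\setminus L)+\gamma .
\end{equation}

Next, $\log|\calC|=O(d_N\log^3n)$. By Bernstein's inequality, except with probability $1/n$, every $f'\in\calC$ has empirical error on the third sample within $\sqrt{\gamma\,\err(f')}+\gamma$ of $\err(f')$. Except with probability $1/n$, the empirical error of $f$ exceeds that of $g$ by at most $\gamma/\eps$. Together these give
\[
\err(f)\le\err(g)+O\bigl(\sqrt{\gamma\,\err(g)}+\gamma/\eps\bigr).
\]
Substituting \eqref{eq:proxy} and using $\sqrt{\gamma\xi}\le\gamma+\xi$ for $\xi\ge0$, we obtain
\[
(\err(f)-\err(h))_+\le O\bigl(\sqrt{\gamma\,\err(h)}+\calD(h\setminus L)+\gamma/\eps\bigr)
\]
except with probability $3/n$. Take expectations and apply Lemma~\ref{lem:menu}, noting that $a=O(d\log^7n\log(n/\delta)/\eps)$ and $d_N\le d$. Letting $\err(h)$ tend to $\opt$ completes the proof.
\end{proof}

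\subsection{Label-DP vs. Other Defenses}

We now combine the upper and lower bounds, taking $\delta=1/n^2$ for concreteness.

\begin{corollary}\label{cor:char}
Let $0<\eps\le1$. A class is agnostically learnable with $(\eps,1/n^2)$-label-DP if and only if it is learnable without privacy. For every class with $2\le d<\infty$ and every $\alpha$ below an absolute constant, the number of examples needed for $\bbE(\err(f)-\opt)_+\le\alpha$ is
\[
\widetilde\Theta\Bigl(\frac d{\alpha\eps}\Bigr)\ \text{on realizable distributions},\qquad
\widetilde\Theta\Bigl(\frac d{\alpha\eps}+\frac{d_N}{\alpha^2}\Bigr)\ \text{on arbitrary distributions}.
\]
\end{corollary}

\begin{proof}
A learnable class has finite DS dimension \citep{ds14}, so Theorem~\ref{thm:main} gives the equivalence and the upper bounds. Theorem~\ref{thm:lower}(b) gives $\eps n\ge(d-1)/(64\alpha)-1$. The bound $\Omega(d_N/\alpha^2)$ holds even without privacy \citep[see][]{cohen25}.
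\end{proof}

\begin{corollary}\label{cor:defense}
Let $2\le d<\infty$, $\alpha<1/4$ and $n\ge2$, with $n\ge Cd\log^8n/\alpha$. Let $\theta^*$ be the infimum of $\theta(\calM)$ over all learners that use $n$ examples and have expected error at most $\alpha$ on every realizable distribution. Then
\[
\frac{d-1}{64\,\alpha n\log(16n)}\le\theta^*\le\frac{Cd\log^8n}{\alpha n},
\]
and a label-DP learner attains the upper bound. If also $n\ge Cd_N\log^3n/\alpha^2$, that learner has expected excess error at most $\alpha$ on every distribution.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the rest, apply Theorem~\ref{thm:main} with $\delta=1/n^2$ and $\eps=Cd\log^8n/(\alpha n)$ for a large enough $C$, and use \eqref{eq:wu}.
\end{proof}

\paragraph{Interpretation.} Once $\eps\ge\alpha d/d_N$, agnostic learning with label-DP needs the same amount of data as without privacy, up to logarithmic factors. Corollary~\ref{cor:defense} also gives a rule for choosing $\eps$: it can be lowered to about $d/(\alpha n)$ while keeping error $\alpha$. Abandoning label-DP for another defense cannot reduce the exposure much further.

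\paragraph{Long labels.} Suppose features are public prompts and labels are private responses of $m$ bits. Each hypothesis generates its response one bit at a time, using a next-bit predictor from a class of VC dimension $q\ge1$ \citep{joshi25}. Here the factor $\log|\calY|$ of the cover method is linear in $m$.

On the other hand, $d=O(q\log(2m))$. To see this, fix a pattern $\pi$ in a pseudo-cube on $d\ge q$ prompts. Changing coordinates one at a time shows that all $2^d$ patterns of agreement with $\pi$ occur. Agreement with $\pi$ is determined by the next-bit predictions on at most $dm$ fixed strings, so Sauer's lemma gives $2^d\le(edm/q)^q$. By Theorem~\ref{thm:main}, the cost of protecting an entire response grows only polylogarithmically with its length.

\section{DISCUSSION AND CONCLUSION}

\citet{wu23} showed that label-DP suffices to limit label inference. We have shown that this protection is available for every learnable classification problem over countable spaces, at nearly the lowest cost any defense can have. Protecting the features as well is a different matter: the sample complexity can then grow superlinearly in the Littlestone dimension even at constant VC dimension \citep{st26}.

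The closest earlier results are the binary theorem of \citet{bns16} and the non-private multiclass learner of \citet{cohen25}, from which we take the requirement on the menu. Non-private multiclass rates that adapt to $\opt$ are studied by \citet{li26}. Lemma~\ref{lem:vote} rests on the stability of strongly convex regularization \citep{be02,cms11}, applied here to a teacher's predictions. Our depth is a distance to instability in the spirit of \citet{dl09}. To our knowledge, the resulting teachers, their coordination through a privately selected hash, and the private menu are new.

\paragraph{Limitations.} Our results concern sample size. The learner is not computationally efficient, and its constants and logarithmic factors are too large for direct use. We have not determined the optimal power of $\log n$. The factor $\log(1/\delta)$ is necessary for some classes by Theorem~\ref{thm:lower}(c), but not for all. Corollary~\ref{cor:defense} concerns the most exposed individual, and the advantage averaged over a dataset may be smaller. Finally, we treat the zero-one loss. Other losses on large label spaces, such as the log loss, remain to be understood.

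\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2019)]{abm19}
N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.

\bibitem[Alon et~al.(2022)]{ablmm22}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 2022.

\bibitem[Bassily et~al.(2018)]{btt18}
R.~Bassily, O.~Thakkar, and A.~Thakurta. Model-agnostic private learning. \emph{NeurIPS}, 2018.

\bibitem[Beimel et~al.(2016)]{bns16}
A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 2016.

\bibitem[Bousquet and Elisseeff(2002)]{be02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem[Brukhim et~al.(2022)]{brukhim22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.

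\bibitem[Chaudhuri and Hsu(2011)]{ch11}
K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. \emph{COLT}, 2011.

\bibitem[Chaudhuri et~al.(2011)]{cms11}
K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.

\bibitem[Cohen et~al.(2025)]{cohen25}
A.~Cohen, L.~Erez, S.~Hanneke, T.~Koren, Y.~Mansour, S.~Moran, and Q.~Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

\bibitem[Daniely and Shalev-Shwartz(2014)]{ds14}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.

\bibitem[David et~al.(2016)]{dmy16}
O.~David, S.~Moran, and A.~Yehudayoff. Supervised learning through the lens of compression. \emph{NeurIPS}, 2016.

\bibitem[Dwork et~al.(2015)]{dwork15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.

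\bibitem[Dwork and Lei(2009)]{dl09}
C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[Dwork and Roth(2014)]{dr14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.

\bibitem[Ghazi et~al.(2021)]{ghazi21}
B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, and C.~Zhang. Deep learning with label differential privacy. \emph{NeurIPS}, 2021.

\bibitem[Hopkins et~al.(2022)]{hklm22}
M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.

\bibitem[Joshi et~al.(2025)]{joshi25}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.

\bibitem[Korolova et~al.(2009)]{korolova09}
A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. \emph{WWW}, 2009.

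\bibitem[Li et~al.(2026)]{li26}
X.~Li, A.~Han, J.~Jiang, and J.~Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

\bibitem[Liu et~al.(2021)]{liu21}
C.~Liu, Y.~Zhu, K.~Chaudhuri, and Y.-X.~Wang. Revisiting model-agnostic private learning: Faster rates and active learning. \emph{JMLR}, 2021.

\bibitem[McSherry and Talwar(2007)]{mt07}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem[Moran and Yan(2026)]{my26}
S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem[Nandi and Bassily(2020)]{nb20}
A.~Nandi and R.~Bassily. Privately answering classification queries in the agnostic PAC model. \emph{ALT}, 2020.

\bibitem[Pabbaraju(2026)]{pabbaraju26}
C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem[Papernot et~al.(2017)]{papernot17}
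N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. \emph{ICLR}, 2017.

\bibitem[Stemmer and Tsfadia(2026)]{st26}
U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem[Wu et~al.(2023)]{wu23}
R.~Wu, J.~P.~Zhou, K.~Q.~Weinberger, and C.~Guo. Does label differential privacy prevent label inference attacks? \emph{AISTATS}, 2023. arXiv:2202.12968.

\end{thebibliography}
\end{document}
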